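\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,algorithm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\R}{\mathbb R}
\newcommand{\Nz}{\mathbb N_0}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
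\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\xs}{x^\star}
\newcommand{\us}{u^\star}
\newcommand{\kd}{\kappa_{\mathrm d}}
\newcommand{\rd}{\rho_{\mathrm d}}
\newcommand{\lmin}{\underline\lambda}
\newcommand{\lmax}{\overline\lambda}
\newcommand{\PDI}{\textup{\texttt{PD-ITEM}}}
\newcommand{\PDT}{\textup{\texttt{PD-TMM}}}

\title{An optimal primal-dual method for smooth and strongly convex
linearly composite optimization\\ and the exact minimax linear rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present \PDI, a method for minimizing $f+g\circ K$, where $f$ is smooth and
strongly convex, $g$ is convex, and $K$ is linear. An iteration makes one call
to each of $\nabla f$, the proximal operator of $g$, $K$, and $K^*$. Let
$\kappa$ and $\kd$ be the condition numbers of $f$ and of the dual problem. If
$\sqrt{\kd}<2\sqrt\kappa-1$, then at every iteration \PDI{} attains the exact
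contraction factor of Prox-ITEM, which was proved for $K=I$. This factor is
minimax optimal among deterministic methods, and no such method attains it
beyond the threshold. A stationary version, \PDT, converges at the rate
$\max\{1-1/\sqrt\kappa,\ (\sqrt{\kd}-1)/(\sqrt{\kd}+1)\}$ for all $\kappa\ge4$
and all $\kd$. A matching lower bound shows that this is the exact minimax
linear rate.
\end{abstract}

\noindent\textbf{Mathematics subject classification 2020.}
65K05, 68Q25, 90C25, 93D30

\section{Introduction}\label{sec:intro}

In many models, the nonsmooth part of the objective has a tractable proximal
operator only after a linear map has been split off. Linear constraints,
penalties on differences, and sums of several regularizers are typical cases.
They lead to the linearly composite problem
\begin{equation}\label{eq:problem}
  \operatorname*{minimize}_{x\in\cH}\ f(x)+g(Kx),
  \qquad g(Kx)=\sum_{i=1}^n g_i(K_ix),
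\end{equation}
which we study under the following hypotheses.

\begin{assumption}\label{ass:main}\leavevmode
\begin{enumerate}[nosep]
\item $\cH$ and $\cG=\cG_1\times\dots\times\cG_n$ are real Hilbert spaces, and
  $K=(K_1,\dots,K_n):\cH\to\cG$ is linear and bounded.
\item $f:\cH\to\R$ is $L$-smooth and $\mu$-strongly convex, with
  $0<\mu<L<+\infty$.
\item Each $g_i$ is proper, lower semicontinuous, convex, and
  $(1/\delta_i)$-smooth, where $\delta_i\ge0$ and the value $\delta_i=0$ imposes
  no smoothness. We put $D=\operatorname{diag}(\delta_1I,\dots,\delta_nI)$.
\item The constants $0<m<M$ satisfy $mI\preceq D+KK^*/L$ and
  $D+KK^*/\mu\preceq MI$.
\end{enumerate}
\end{assumption}

By (iv), the smooth part $u\mapsto f^*(-K^*u)+\frac12\inner u{Du}$ of the dual
objective is $m$-strongly convex and $M$-smooth. We write
\[
  q=\frac\mu L,\qquad \kappa=\frac L\mu,\qquad \kd=\frac Mm,\qquad
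  \rd=\frac{\sqrt{\kd}-1}{\sqrt{\kd}+1}.
\]
The basic case is $n=1$ and $\delta=\delta_1$, with constants
$0\le\lmin\le\lmax$, $\lmax>0$, such that
\begin{equation}\label{eq:basic}
  \lmin I\preceq KK^*\preceq\lmax I,\qquad
  m=\delta+\lmin/L>0,\qquad M=\delta+\lmax/\mu .
\end{equation}
It covers nonsmooth $g$ with surjective $K$, and smooth $g$ with arbitrary $K$.

For $K=I$, Upadhyaya, Berg Thomsen, Dieuleveut, and Taylor \cite{proxitem}
showed that $k$ steps of their method Prox-ITEM multiply the squared distance to
the solution $\xs$ by at most $(1+qA_k)^{-1}$, where
\begin{equation}\label{eq:A}
  A_0=0,\qquad
  A_{k+1}=\frac{(1+q)A_k+2\bigl(1+\sqrt{(1+A_k)(1+qA_k)}\bigr)}{(1-q)^2}.
\end{equation}
This is the factor of the information-theoretic exact method (ITEM)
\cite{item}, and it cannot be improved even for $g=0$ \cite{dt}. The conclusion
of \cite{proxitem} points to optimal methods for primal-dual, multi-operator,
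and linearly composite problems as a goal for further work.

We ask how much of this guarantee survives when the proximal operator of
$g\circ K$ is unavailable and $K$ and $K^*$ are applied only once per iteration.
The answer is governed by the inequality
\begin{equation}\label{eq:threshold}
  \sqrt{\kd}<2\sqrt\kappa-1,
  \qquad\text{or equivalently}\qquad \rd<1-\sqrt q .
\end{equation}
When it holds, our method \PDI{} satisfies
\[
  (\forall k\in\Nz)\qquad
  \norm{x^k-\xs}^2\le
  \frac1{1+qA_k}\Bigl(\norm{x^0-\xs}^2+\norm{u^0-\us}_Q^2\Bigr).
\]
Here $\us$ is the dual solution and $Q$ is an explicit operator. For $K=I$ and
$\delta=0$ we have $\kd=\kappa$ and $Q=0$, which gives back the bound of
\cite{proxitem}. For general $K$, we show that a dual term is necessary. When
\eqref{eq:threshold} is strictly reversed, no deterministic method satisfies a
bound of this form.

\begin{algorithm}[t]
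\caption{Primal-dual iteration underlying \PDI{} and \PDT}\label{alg}
\textbf{Input:} data as in Assumption~\ref{ass:main}, $x^0\in\cH$,
$u^0\in\cG$, and a sequence $(t_k)_{k\in\Nz}$ in $(0,1)$.

\textbf{Coefficients:} with $T_L,T_\mu,\psi,p,\nu,U,V$ from
\eqref{eq:T}--\eqref{eq:UV},
\begin{gather*}
  \rho_k=\frac{1-t_k}{1+t_k},\qquad
  c_k=\frac{t_k/\mu-1/L}{1-t_k},\qquad
  \bar c_k=\frac{t_k/\mu+1/L}{1+t_k},\qquad
  s_k=\bar c_k+c_{k+1},\\
  e_k=\max\Bigl\{0,\ \nu-\frac{\bar c_k-c_{k+1}}2\Bigr\},\qquad
  a_k=p(\bar c_k-\nu+2e_k).
\end{gather*}
\textbf{Initialization:} $y^{-1}=x^0$, $z^0=x^0+c_0\nabla f(x^0)$, and
$v^0=w^0=u^0$.

\textbf{For} $k=0,1,2,\dots$
\begin{align}
  y^k&=z^k+\frac{t_k-q}{1-q}\cdot
  \begin{cases}
    (T_Ly^{k-1}-z^k)/t_k&\text{if }t_k\ge q\\
    T_\mu y^{k-1}-z^k&\text{if }t_k<q
  \end{cases}\label{eq:y}\\
  \bar z^{k+1}&=\rho_kz^k+(1-\rho_k)\cdot
  \begin{cases}
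    T_\mu y^k&\text{if }t_k\ge q\\
    T_\mu y^{k-1}+\frac q{t_k}(T_\mu y^k-T_\mu y^{k-1})&\text{if }t_k<q
  \end{cases}\label{eq:zbar}\\
  r^k&=K\bar z^{k+1}+(\bar c_k-\tfrac1L)Uv^k+(\bar c_k-\tfrac1\mu)Vw^k
      +2pe_ku^0\label{eq:r}\\
  u^{k+1}&=(\partial\psi+a_kI)^{-1}(r^k)\label{eq:u}\\
  v^{k+1}&=v^k+\frac{s_k(u^{k+1}-v^k)}{c_{k+1}+1/L},\qquad
  w^{k+1}=w^k+\frac{s_k(u^{k+1}-w^k)}{c_{k+1}+1/\mu}\label{eq:vw}\\
  z^{k+1}&=\bar z^{k+1}-s_kK^*u^{k+1},\qquad
  x^{k+1}=\bar z^{k+1}-\bar c_kK^*u^{k+1}\label{eq:zx}
\end{align}
\end{algorithm}

\PDI{} and its stationary companion \PDT{} are the two instances of
Algorithm~\ref{alg} given by
\begin{equation}\label{eq:tk}
  \PDI:\quad t_k=\frac{qA_{k+1}}{A_{k+1}-A_k},
  \qquad
  \PDT:\quad t_k=\min\Bigl\{\frac1{2\sqrt\kappa-1},\frac1{\sqrt{\kd}}\Bigr\}.
\end{equation}
Under \eqref{eq:threshold}, the second choice is the limit of the first. The
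stationary method also works on the other side of the threshold. For
$\kappa\ge4$, it gives
\begin{equation}\label{eq:rhostar}
  \norm{x^k-\xs}\in\mathcal O(\rho_\star^k),\qquad
  \rho_\star=\max\{1-\sqrt q,\ \rd\},
\end{equation}
and in the case \eqref{eq:basic} no deterministic method has a smaller
worst-case rate.

The first entry of the maximum is the rate of the triple momentum method (TMM)
\cite{tmm}. It is forced by the number of gradients alone. The second entry is
the Chebyshev rate of the dual problem, and it is forced by the number of
products with $K$ alone. So the two difficulties do not add up, and the easier
one has no effect on the rate. For instance, if $g$ is nonsmooth and the ratio
of the extreme singular values of $K^*$ is below $2-\sqrt q$, then
\eqref{eq:problem} is solved at the same rate as the problem of minimizing $f$
alone.

\subsection{Related work}

Standard splitting methods for \eqref{eq:problem} include those of Chambolle
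and Pock \cite{cp}, Condat \cite{condat}, V\~u \cite{vu}, and Yan \cite{yan}.
Acceleration with respect to $f$ was brought into this setting in \cite{clo}.
Accelerated linear rates are known for decentralized and affinely constrained
problems \cite{scaman,ksr,salim} and for bilinear saddle-point problems
\cite{kgr}. The closest recent works are \cite{csr,scr}, which give accelerated
primal-dual splitting methods with linear rates when the primal and dual
problems are both strongly convex. Lower bounds appear in
\cite{scaman,salim,ox,zhz}. These upper and lower bounds agree in order of
magnitude, which leaves a constant factor in the exponent of the rate
undetermined. We know of no earlier result that gives the minimax rate itself
for general $K$. Performance estimation and robust control have been used to
analyze or synthesize methods involving linear operators in \cite{bhg,vsl,oz}.

Exactly optimal methods are known mainly for $K=I$. For convex $f$, there are
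OGM \cite{ogm} and OptISTA \cite{optista}. For strongly convex $f$, there are
ITEM \cite{item,dt} and Prox-ITEM \cite{proxitem}. Later work treats other
performance measures and initial conditions when $g=0$ \cite{drori,vggt}.

Our construction combines several known ideas. The coefficients \eqref{eq:A},
the steps \eqref{eq:y}--\eqref{eq:zbar} for $t_k\ge q$, and the inequality they
satisfy come from ITEM \cite{item}. The two branches of these steps correspond
to the causal and anticausal multipliers of Zames and Falb \cite{zf}; see
\cite{lrp,freeman} for their use in proving linear rates. The update of $z^k$
is a reflection of Peaceman--Rachford type \cite{lm}. For that splitting
applied to the dual, with exact subproblem solves, a rate of the form $\rd$ is
known \cite{gb}. Completing $KK^*$ to a multiple of the identity is the device
by which O'Connor and Vandenberghe \cite{ov} derived the Chambolle--Pock method
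from Douglas--Rachford splitting. We complete it with two blocks, $U$ and $V$,
which behave like quadratics with the extreme curvatures $L$ and $\mu$. This
causes a deficit of monotonicity, measured by $\nu$, of the kind studied in
\cite{cpen}. The threshold \eqref{eq:threshold} is the point where the slack in
the reflection stops covering this deficit. The lower bound adapts the
tridiagonal quadratics and resisting oracles of \cite{ny,nesterov}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and recalls two known results.
Section~\ref{sec:main} states the three theorems and gives applications to
three-operator splitting and affine constraints. Section~\ref{sec:aux} derives
one Lyapunov inequality for Algorithm~\ref{alg} and then studies the
coefficients of the two methods. The theorems are proved in
Sections~\ref{sec:p1}, \ref{sec:p2}, and~\ref{sec:p3}, and
Section~\ref{sec:conclusion} lists what remains open.

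\subsection{Notation and preliminaries}\label{sec:prelim}

We write $\Nz=\{0,1,2,\dots\}$ and $\norm u_Q^2=\inner u{Qu}$. The class of
$L$-smooth, $\mu$-strongly convex functions on $\cH$ is $\cF_{\mu,L}(\cH)$. For
$\gamma>0$, the point $\Prox_g^\gamma(v)$ is the minimizer of
$g+\frac1{2\gamma}\norm{\cdot-v}^2$. An asterisk denotes an adjoint or a convex
conjugate. Set
\begin{equation}\label{eq:T}
  T_Ly=y-\tfrac1L\nabla f(y),\qquad T_\mu y=y-\tfrac1\mu\nabla f(y),\qquad
  \psi(u)=g^*(u)-\tfrac12\inner u{Du}.
\end{equation}
With $d=1/\mu-1/L$, we also set
\begin{equation}\label{eq:UV}
\begin{gathered}
  p=\frac{M-m}d,\qquad \nu=\frac1L-\frac mp=\frac1L-\frac d{\kd-1},\\
  U=\frac{MI-D-KK^*/\mu}d,\qquad V=\frac{D+KK^*/L-mI}d .
\end{gathered}
\end{equation}
Assumption~\ref{ass:main}(iv) and substitution give
\begin{equation}\label{eq:lift}
  U\succeq0,\qquad V\succeq0,\qquad KK^*+U+V=pI,\qquad
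  \frac UL+\frac V\mu=D+p\nu I .
\end{equation}
For the last identity, write the left-hand side as $(U+V)/L+dV$.

By the duality between smoothness and strong convexity
\cite[Theorem~18.15]{bc}, the function $\psi$ is proper, lower semicontinuous,
and convex, and $f^*$ is differentiable and $(1/L)$-strongly convex. The dual
objective $f^*(-K^*u)+g^*(u)$ is therefore $m$-strongly convex and has a unique
minimizer $\us$. With $\xs=\nabla f^*(-K^*\us)$, its optimality condition reads
\begin{equation}\label{eq:kkt}
  \nabla f(\xs)=-K^*\us,\qquad K\xs-D\us\in\partial\psi(\us).
\end{equation}
The inclusion means that $\us\in\partial g(K\xs)$, so $\xs$ is the unique
solution of \eqref{eq:problem}.

\begin{proposition}[{\cite[Theorem~4]{thg}}]\label{prop:interp}
Let $f\in\cF_{\mu,L}(\cH)$ and $f_0=f-\frac\mu2\norm\cdot^2$. For all
$x,y\in\cH$,
\[
  \cJ(x,y):=\frac{1-q}\mu\bigl(f_0(x)-f_0(y)-\inner{\nabla f_0(y)}{x-y}\bigr)
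  -\frac{\norm{\nabla f_0(x)-\nabla f_0(y)}^2}{2\mu L}\ge0 .
\]
\end{proposition}

\begin{proposition}[{\cite[Corollary~4]{dt}, \cite[Section~2.3]{item}}]
\label{prop:dt}
Consider a deterministic method that starts from $x^0$, evaluates
$(f,\nabla f)$ at no more than $k$ points, and returns $\hat x$. The supremum of
$\norm{\hat x-\xs}^2/\norm{x^0-\xs}^2$ over $f\in\cF_{\mu,L}(\R^{2k+1})$ and
$x^0\ne\xs=\operatorname{argmin}f$ is at least $(1+qA_k)^{-1}$.
\end{proposition}

\section{Main results}\label{sec:main}

We begin with the finite-horizon bound for \PDI. The lower bounds come next,
and the rate of \PDT{} last.

\begin{theorem}\label{thm:item}
Let Assumption~\ref{ass:main} and \eqref{eq:threshold} hold. Then
\[
  \eta:=\frac{4(\kappa-1)}{\kd-1}-1-\sqrt q>0,
\]
and the iterates of \PDI{} satisfy
\begin{equation}\label{eq:main}
  (\forall k\in\Nz)\qquad
  \norm{x^k-\xs}^2\le\frac{\norm{x^0-\xs}^2+\norm{u^0-\us}_Q^2}{1+qA_k},
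\end{equation}
where
\[
  Q=\frac U{L^2}+\frac V{\mu^2}+\varepsilon I,\qquad
  \varepsilon=
  \begin{cases}
    0&\text{if }\kd\le2\kappa-1,\\
    3p/(4\eta L^2)&\text{otherwise}.
  \end{cases}
\]
\end{theorem}

Section~\ref{sec:p1} contains the proof.

\begin{remark}\label{rem:item}\leavevmode
\begin{enumerate}
\item In the case \eqref{eq:basic}, we have $U=(\lmax I-KK^*)/(1-q)$ and
  $V=q(KK^*-\lmin I)/(1-q)$. Hence
  \begin{equation}\label{eq:xi0}
    Q\preceq\xi_0I,\qquad \xi_0=\frac{\lmax-\lmin}{\mu(L-\mu)}+\varepsilon .
  \end{equation}
  If $\lmin=\lmax$, then $\kd\le\kappa$ and $Q=0$. Thus \eqref{eq:main} contains
  the bound of \cite[Theorem~2.1]{proxitem}, although the iterates of the two
  methods differ.
\item \emph{Oracle cost.} Substituting $z^0$ in \eqref{eq:y} gives $y^0=x^0$,
  so $k\ge1$ iterations use $k$ gradients. The vectors $K^*v^k$ and $K^*w^k$
  can be updated from $K^*u^{k+1}$ through \eqref{eq:vw}. Then \eqref{eq:r}
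  needs a single product with $K$. So $k$ iterations use $k$ products with $K$
  and $k+1$ with $K^*$, the extra one being $K^*u^0$. If $a_k>\delta_i$ for all
  $i$, then \eqref{eq:u} makes one proximal call to each $g_i$:
  \[
    u_i^{k+1}=\frac{r_i^k-\Prox_{g_i}^{a_k-\delta_i}(r_i^k)}{a_k-\delta_i}.
  \]
  This condition always holds in the case \eqref{eq:basic}, because
  $m\ge\delta$ and
  \begin{equation}\label{eq:ak}
    a_k\ge p(\bar c_k-\nu)=\frac{m+t_kM}{1+t_k}>m .
  \end{equation}
\end{enumerate}
\end{remark}

For the lower bounds, fix $\mu,L,\delta,\lmin,\lmax$, and consider all
instances with $n=1$ that satisfy Assumption~\ref{ass:main} and
\eqref{eq:basic}, on all Hilbert spaces. A \emph{deterministic method} is given
these constants, the spaces, and $(x^0,u^0)$. It makes a bounded number of calls
to the oracles
\[
  x\mapsto(f(x),\nabla f(x)),\qquad (\gamma,v)\mapsto\Prox_g^\gamma(v),\qquad
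  x\mapsto Kx,\qquad v\mapsto K^*v,
\]
and returns $\hat x\in\cH$. The choice of oracle, the query, and the output may
depend in any way on earlier answers. No span condition is imposed. Let
$\mathcal A_k$ be the class of such methods that call the oracle of $f$ at most
$k$ times and that of $K$ at most $k$ times. For $\xi\ge0$, define
\[
  \cR_k(\xi)=\inf_{\mathcal A_k}\ \sup\
  \frac{\norm{\hat x-\xs}^2}{\norm{x^0-\xs}^2+\xi\norm{u^0-\us}^2},
\]
where the supremum is over instances and starting points with a nonzero
denominator.

\begin{theorem}\label{thm:lower}
In the setting just described, the following hold.
\begin{enumerate}
\item For each $\xi\ge0$, there is $C_\xi>0$ such that
  \[
    (\forall k\in\Nz)\qquad
    \cR_k(\xi)\ge\max\Bigl\{\frac1{1+qA_k},\ C_\xi\,\rd^{2k}\Bigr\}.
  \]
  The second bound does not use the limit on the number of calls to $f$.
\item If $\sqrt{\kd}<2\sqrt\kappa-1$ and $\xi\ge\xi_0$, then
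  \[
    (\forall k\in\Nz)\qquad \cR_k(\xi)=\frac1{1+qA_k},
  \]
  and \PDI{} attains the infimum. If $\sqrt{\kd}>2\sqrt\kappa-1$, then
  $(1+qA_k)\cR_k(\xi)\to\infty$ for every $\xi\ge0$.
\item If $\delta=0$ and $\lmin<\lmax$, then $\cR_k(0)=1$ for all $k\in\Nz$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:p2} contains the proof. Part (iii) shows that the dual term in
\eqref{eq:main} cannot be dropped in general.

\begin{theorem}\label{thm:tmm}
Let Assumption~\ref{ass:main} hold, let $\rho_\star$ be as in
\eqref{eq:rhostar}, and consider the condition
\begin{equation}\label{eq:mild}
  2\sqrt q\le1+1/\sqrt{\kd},
\end{equation}
which is satisfied whenever $\kappa\ge4$.
\begin{enumerate}
\item Under \eqref{eq:mild}, there is $C=C(\mu,L,m,M)$ such that the iterates
  of \PDT{} satisfy, for all $k\in\Nz$,
  \[
    \norm{x^k-\xs}^2+\norm{u^k-\us}^2
    \le C\rho_\star^{2k}\bigl(\norm{x^0-\xs}^2+\norm{u^0-\us}^2\bigr).
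  \]
\item In the case \eqref{eq:basic}, suppose that \eqref{eq:mild} holds or that
  $\lmin=0$. For each $\xi>0$, the ratio $\cR_k(\xi)/\rho_\star^{2k}$ stays
  between two positive constants that do not depend on $k$. In particular,
  $\cR_k(\xi)^{1/(2k)}\to\rho_\star$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:p3} contains the proof.

\begin{remark}[Three-operator splitting]\label{rem:three}
Consider $f(x)+g_1(x)+h(Bx)$, where $\kappa\ge4$, $g_1$ may be nonsmooth, $h$ is
convex and $L_h$-smooth, and $\Lambda=L_h\norm B^2>0$. Put
\[
  m=\frac1{L+2\Lambda},\qquad \sigma^2=2mL_h,\qquad K=(I,\sigma B),\qquad
  g_2=h(\cdot/\sigma),
\]
so that $\delta_1=0$ and $\delta_2=2m$. From
$\norm{u_1}\le\norm{K^*u}+\sqrt{2m\Lambda}\,\norm{u_2}$ and the Cauchy--Schwarz
inequality, we get $m\norm{u_1}^2\le\norm{K^*u}^2/L+m\norm{u_2}^2$. This is the
first inequality in Assumption~\ref{ass:main}(iv). The second holds with
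$M=2m+(1+2m\Lambda)/\mu$, so $\kd=2+(L+4\Lambda)/\mu$.

Both methods have $t_k\ge\min\{q,1/\sqrt{\kd}\}>1/(\kd-2)$. Hence $a_k>2m$ by
\eqref{eq:ak}, and an iteration makes one call to each of $\nabla f$,
$\Prox_{g_1}$, $\Prox_h$, $B$, and $B^*$. Condition \eqref{eq:threshold} becomes
\[
  4L_h\norm B^2<3L-4\sqrt{\mu L}-\mu .
\]
In this range, adding the third term leaves the optimal factor $(1+qA_k)^{-1}$
unchanged.
\end{remark}

\begin{remark}[Affine constraints with any conditioning]
Consider minimizing $f$ subject to $Bx=b$, where $b=B\tilde x$ for some
$\tilde x$ and the spectrum of $B^*B$ lies in $\{0\}\cup[1,\chi]$, $\chi>1$. This
includes the consensus constraint of decentralized optimization. We use
Chebyshev preconditioning as in \cite{scaman,ksr,salim}. Let $\mathsf T_N$ be
the Chebyshev polynomial of degree $N$, and set
\[
  \pi(s)=1-\mathsf T_N\Bigl(\frac{\chi+1-2s}{\chi-1}\Bigr)\Big/
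  \mathsf T_N\Bigl(\frac{\chi+1}{\chi-1}\Bigr),\qquad
  K=\pi(B^*B)^{1/2},\qquad \cG=(\ker B)^\perp .
\]
Let $g$ be the indicator of $\{K\tilde x\}$. Then \eqref{eq:basic} holds with
$\delta=0$ and $(\lmin/\lmax)^{1/2}=\tanh(N\operatorname{artanh}\chi^{-1/2})$.
So \eqref{eq:threshold} holds as soon as
\[
  N\ge\frac{\sqrt\chi}2\,\ln\frac{3-\sqrt q}{1-\sqrt q}.
\]
Step \eqref{eq:u} is affine here. With $u^0=0$, the method can therefore be run
in the variables $K^*u^k,K^*v^k,K^*w^k$. It then evaluates
$x\mapsto\pi(B^*B)(x-\tilde x)$ once per iteration. Since $\pi(0)=0$, this needs
only $b$ and $N$ products with each of $B$ and $B^*$.

Thus $k$ gradients give the factor $(1+qA_k)^{-1}$ for every $\chi$. Conversely,
by Theorem~\ref{thm:lower}(i) applied to $B$, a method with the rate $1-\sqrt q$
needs
\[
  N\ge\frac{-\ln(1-\sqrt q)}{2\operatorname{artanh}\sqrt{q/\chi}}
\]
products with $B$ per gradient. As $q\to0$, the ratio of the two bounds on $N$
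tends to $\ln3<1.1$.
\end{remark}

\section{Auxiliary estimates for the convergence analyses}\label{sec:aux}

Throughout this section, Assumption~\ref{ass:main} holds and the iterates come
from Algorithm~\ref{alg}. We assume that either $t_k\ge q$ for all $k$ (the
\emph{first case}) or $t_k<q$ for all $k$ (the \emph{second case}). Both choices
in \eqref{eq:tk} have this property.

\subsection{Lyapunov analysis for Algorithm~\ref{alg}}

The definitions of $c_k$ and $\bar c_k$ give
\begin{equation}\label{eq:cc}
\begin{aligned}
  c_k+\frac1L&=\frac{t_kd}{1-t_k},&\qquad
  \bar c_k-\frac1L&=\frac{t_kd}{1+t_k}=\rho_k\Bigl(c_k+\frac1L\Bigr),\\
  c_k+\frac1\mu&=\frac d{1-t_k},&
  \bar c_k-\frac1\mu&=-\frac d{1+t_k}=-\rho_k\Bigl(c_k+\frac1\mu\Bigr).
\end{aligned}
\end{equation}
In particular, $s_k$, $\bar c_k-\nu$, $a_k$, and the denominators in
\eqref{eq:vw} are positive, so the algorithm is well defined.

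\begin{definition}[Lyapunov function]\label{def:V}
Equip $\cH\times\cG\times\cG$ with the positive semidefinite form
\[
  \inner{(x,v,w)}{(x',v',w')}_\diamond=\inner x{x'}+\inner v{Uv'}+\inner w{Vw'}
\]
and its seminorm $\norm\cdot_\diamond$. Let $z_\star^k=\xs+c_k\nabla f(\xs)$ and
$\bar z_\star^{k+1}=\xs-\bar c_k\nabla f(\xs)$, and define
\begin{align*}
  Z^k&=\bigl(z^k-z_\star^k,\ -(c_k+\tfrac1L)(v^k-\us),\
        -(c_k+\tfrac1\mu)(w^k-\us)\bigr),\\
  \bar Z^{k+1}&=\bigl(\bar z^{k+1}-\bar z_\star^{k+1},\
        (\bar c_k-\tfrac1L)(v^k-\us),\ (\bar c_k-\tfrac1\mu)(w^k-\us)\bigr),\\
  S^{k+1}&=\bigl(K^*(u^{k+1}-\us),\ u^{k+1}-\us,\ u^{k+1}-\us\bigr).
\end{align*}
Put $\Phi(y)=\cJ(y,\xs)$ in the first case and $\Phi(y)=\cJ(\xs,y)$ in the
second. Finally, set
\[
  \theta_k=1-\min\Bigl\{\frac q{t_k},\frac{t_k}q\Bigr\},\qquad
  \omega_k=\frac{1-\rho_k^2}{1-\theta_k},\qquad
  \cV_k=\norm{Z^k}_\diamond^2+\frac{\omega_k\theta_k}{\rho_k^2}\,\Phi(y^{k-1}).
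\]
\end{definition}

By Proposition~\ref{prop:interp}, $\Phi$ and $\cV_k$ are nonnegative. By
\eqref{eq:lift},
\begin{equation}\label{eq:S}
  \norm{S^{k+1}}_\diamond^2=p\norm{u^{k+1}-\us}^2 .
\end{equation}

\begin{lemma}[Three-point identity]\label{lem:three}
For all $y_1,y_2,y_3\in\cH$,
\[
  \inner{T_Ly_2-T_Ly_1}{T_\mu y_2-T_\mu y_3}
  =\cJ(y_1,y_3)-\cJ(y_1,y_2)-\cJ(y_2,y_3).
\]
\end{lemma}

\begin{proof}
Let $G_i=\nabla f_0(y_i)$. On the right-hand side, the function values cancel.
What remains is
\[
  -\frac{1-q}\mu\inner{G_2-G_3}{y_2-y_1}+\frac1{\mu L}\inner{G_2-G_3}{G_2-G_1}.
\]
This equals the left-hand side, because $T_Ly_i=(1-q)y_i-G_i/L$ and
$T_\mu y_i=-G_i/\mu$.
\end{proof}

\begin{lemma}[Primal step]\label{lem:primal}
For all $k\in\Nz$,
\[
  \norm{\bar Z^{k+1}}_\diamond^2+\omega_k\Phi(y^k)\le\rho_k^2\cV_k .
\]
\end{lemma}

\begin{proof}
We drop the index $k$ from the scalars. Define
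\[
  (X,Y)=
  \begin{cases}
    \Bigl(\dfrac{T_Ly^k-\theta T_Ly^{k-1}}{1-\theta},\ T_\mu y^k\Bigr)
      &\text{in the first case, where }1-\theta=q/t,\\[2ex]
    \Bigl(T_Ly^k,\ \dfrac{T_\mu y^k-\theta T_\mu y^{k-1}}{1-\theta}\Bigr)
      &\text{in the second case, where }1-\theta=t/q.
  \end{cases}
\]
Since $T_Ly-qT_\mu y=(1-q)y$, the vector $X-tY$ equals
\[
  \frac{t(1-q)y^k-(t-q)T_Ly^{k-1}}q
  \qquad\text{or}\qquad
  (1-q)y^k-(t-q)T_\mu y^{k-1},
\]
respectively. By \eqref{eq:y}, it is $(1-t)z^k$ in both cases. Step
\eqref{eq:zbar} reads $(1+t)\bar z^{k+1}=(1-t)z^k+2tY$. Therefore,
\[
  (1-t)z^k=X-tY,\qquad (1+t)\bar z^{k+1}=X+tY .
\]
The points $z_\star^k$ and $\bar z_\star^{k+1}$ satisfy the same equations with
$(T_L\xs,T_\mu\xs)$ in place of $(X,Y)$. As $1-\rho^2=4t/(1+t)^2$, it follows
that
\begin{equation}\label{eq:polar}
  \norm{\bar z^{k+1}-\bar z_\star^{k+1}}^2-\rho^2\norm{z^k-z_\star^k}^2
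  =(1-\rho^2)\inner{X-T_L\xs}{Y-T_\mu\xs}.
\end{equation}
The right-hand side equals $\omega\bigl((1-\theta)E_0+\theta E_1\bigr)$, where
\begin{align*}
  E_0&=\inner{T_Ly^k-T_L\xs}{T_\mu y^k-T_\mu\xs},\\
  E_1&=
  \begin{cases}
    \inner{T_Ly^k-T_Ly^{k-1}}{T_\mu y^k-T_\mu\xs}&\text{in the first case},\\
    \inner{T_Ly^k-T_L\xs}{T_\mu y^k-T_\mu y^{k-1}}&\text{in the second case}.
  \end{cases}
\end{align*}
We now apply Lemma~\ref{lem:three} and use $\cJ\ge0$. The triple $(\xs,y^k,\xs)$
gives $E_0\le-\Phi(y^k)$. The triple $(y^{k-1},y^k,\xs)$ in the first case, and
the triple $(\xs,y^k,y^{k-1})$ in the second, give
$E_1\le\Phi(y^{k-1})-\Phi(y^k)$. So the quantity in \eqref{eq:polar} is at most
$\omega\theta\Phi(y^{k-1})-\omega\Phi(y^k)$.

By \eqref{eq:cc}, the last two components of $\bar Z^{k+1}$ are $\rho$ and
$-\rho$ times those of $Z^k$. Hence the left-hand side of \eqref{eq:polar}
equals $\norm{\bar Z^{k+1}}_\diamond^2-\rho^2\norm{Z^k}_\diamond^2$, and the
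claim follows.
\end{proof}

\begin{lemma}[Dual step]\label{lem:dual}
For all $k\in\Nz$ and $s\in[0,s_k]$,
\begin{align}
  \inner{S^{k+1}}{\bar Z^{k+1}}_\diamond
  &\ge(\bar c_k-\nu+e_k)\norm{S^{k+1}}_\diamond^2-pe_k\norm{u^0-\us}^2,
  \label{eq:mono}\\
  \norm{\bar Z^{k+1}-sS^{k+1}}_\diamond^2
  &\le\norm{\bar Z^{k+1}}_\diamond^2+2ps_ke_k\norm{u^0-\us}^2 .
  \label{eq:reflect}
\end{align}
\end{lemma}

\begin{proof}
Let $r_\star$ be the right-hand side of \eqref{eq:r} with $\bar z_\star^{k+1}$
in place of $\bar z^{k+1}$ and with $\us$ in place of $v^k$, $w^k$, and $u^0$.
By \eqref{eq:kkt} and \eqref{eq:lift},
\begin{align*}
  r_\star&=K\xs+\bar c_k(KK^*+U+V)\us-\Bigl(\frac UL+\frac V\mu\Bigr)\us
           +2pe_k\us\\
         &=K\xs-D\us+a_k\us\ \in\ \partial\psi(\us)+a_k\us .
\end{align*}
By \eqref{eq:u}, we also have $r^k\in\partial\psi(u^{k+1})+a_ku^{k+1}$.
Monotonicity of $\partial\psi$ then gives
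\begin{align*}
  a_k\norm{u^{k+1}-\us}^2
  &\le\inner{u^{k+1}-\us}{r^k-r_\star}\\
  &=\inner{S^{k+1}}{\bar Z^{k+1}}_\diamond+2pe_k\inner{u^{k+1}-\us}{u^0-\us}\\
  &\le\inner{S^{k+1}}{\bar Z^{k+1}}_\diamond
     +pe_k\norm{u^{k+1}-\us}^2+pe_k\norm{u^0-\us}^2 .
\end{align*}
Together with \eqref{eq:S} and the definition of $a_k$, this is \eqref{eq:mono}.
Expanding the square and using \eqref{eq:mono}, we obtain
\begin{multline*}
  \norm{\bar Z^{k+1}-sS^{k+1}}_\diamond^2
  \le\norm{\bar Z^{k+1}}_\diamond^2
  -s\bigl(2(\bar c_k-\nu+e_k)-s\bigr)\norm{S^{k+1}}_\diamond^2\\
  +2pse_k\norm{u^0-\us}^2 .
\end{multline*}
The choice of $e_k$ ensures that $2(\bar c_k-\nu+e_k)\ge s_k\ge s$, which proves
\eqref{eq:reflect}.
\end{proof}

\begin{lemma}[Lyapunov inequality]\label{lem:lyap}
Suppose that
\begin{equation}\label{eq:weights}
  (\forall k\in\Nz)\qquad \omega_{k+1}\theta_{k+1}\le\rho_{k+1}^2\omega_k .
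\end{equation}
Then, for all $k\in\Nz$,
\begin{equation}\label{eq:lyap}
  \cV_{k+1}\le\rho_k^2\cV_k+2ps_ke_k\norm{u^0-\us}^2 .
\end{equation}
If $c_{k+1}\ge0$, then the right-hand side also bounds $\norm{x^{k+1}-\xs}^2$.
\end{lemma}

\begin{proof}
We first check that $Z^{k+1}=\bar Z^{k+1}-s_kS^{k+1}$. For the first component,
use \eqref{eq:zx} and $\bar z_\star^{k+1}-s_kK^*\us=z_\star^{k+1}$. For the
second, \eqref{eq:vw} and $s_k=\bar c_k+c_{k+1}$ give
\[
  -(c_{k+1}+\tfrac1L)(v^{k+1}-\us)
  =(\bar c_k-\tfrac1L)(v^k-\us)-s_k(u^{k+1}-\us).
\]
The third component is treated in the same way, with $\mu$ in place of $L$. By
\eqref{eq:weights}, we have
$\cV_{k+1}\le\norm{Z^{k+1}}_\diamond^2+\omega_k\Phi(y^k)$. Now
\eqref{eq:reflect} with $s=s_k$ and Lemma~\ref{lem:primal} yield
\eqref{eq:lyap}.

Since $\bar z_\star^{k+1}-\bar c_kK^*\us=\xs$, the first component of
$\bar Z^{k+1}-\bar c_kS^{k+1}$ is $x^{k+1}-\xs$. Thus
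\begin{equation}\label{eq:output}
  \norm{x^{k+1}-\xs}\le\norm{\bar Z^{k+1}-\bar c_kS^{k+1}}_\diamond .
\end{equation}
If $c_{k+1}\ge0$, then $\bar c_k\in[0,s_k]$. The last claim follows from
\eqref{eq:reflect} with $s=\bar c_k$, Lemma~\ref{lem:primal}, and $\Phi\ge0$.
\end{proof}

\subsection{Coefficient analysis for PD-ITEM and PD-TMM}

\begin{lemma}\label{lem:itemcoef}
For \PDI, let $\Gamma_k=1+qA_k$ and $\alpha_k=\sqrt{q+1/A_{k+1}}$. Then $t_0=q$,
condition \eqref{eq:weights} holds, and, for all $k\in\Nz$,
\begin{gather}
  q\le t_k<1,\qquad \rho_k^2=\frac{\Gamma_k}{\Gamma_{k+1}},\qquad
  \sqrt q<\alpha_k\le\min\Bigl\{1,\ \sqrt q+\frac1{k+1}\Bigr\},
  \label{eq:coef1}\\
  s_k\le\frac3{2L\alpha_k},\qquad
  \frac{\bar c_k-c_{k+1}}2\ge\frac{3-\alpha_k}{4L}.\label{eq:coef2}
\end{gather}
Moreover, $t_k\to1/(2\sqrt\kappa-1)$, $\Gamma_k^{-1}\ge(1-\sqrt q)^{2k}$, and
$\Gamma_k^{-1/(2k)}\to1-\sqrt q$.
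\end{lemma}

\begin{proof}
Squaring and comparing with \eqref{eq:A} verifies that
\[
  (1-q)\sqrt{A_{k+1}}=\sqrt{1+A_k}+\sqrt{\Gamma_k},\qquad
  (1-q)\sqrt{\Gamma_{k+1}}=q\sqrt{1+A_k}+\sqrt{\Gamma_k}.
\]
The first equation gives $\sqrt{A_{k+1}}\ge\sqrt{A_k}+1$. Hence $A_k\ge k^2$ and
$\sqrt q<\alpha_k\le\sqrt q+1/(k+1)$. By \eqref{eq:tk}, we also get
$t_k\ge t_0=q$ and $\theta_k=A_k/A_{k+1}$. Solving the two equations yields
\[
  \sqrt{1+A_k}=\sqrt{A_{k+1}}-\sqrt{\Gamma_{k+1}},\qquad
  \sqrt{\Gamma_k}=\sqrt{\Gamma_{k+1}}-q\sqrt{A_{k+1}} .
\]
Note that $\Gamma_{k+1}=\alpha_k^2A_{k+1}$. Squaring the first relation
therefore gives
\begin{equation}\label{eq:theta}
  \theta_k=1+q-2\alpha_k,\qquad\text{and so}\qquad t_k=\frac q{2\alpha_k-q}.
\end{equation}
This shows that $\alpha_k\le1$, $t_k<1$, and $t_k\to1/(2\sqrt\kappa-1)$. With
the second relation, it also shows that
\[
  \rho_k=1-\frac q{\alpha_k}=\sqrt{\frac{\Gamma_k}{\Gamma_{k+1}}}.
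\]
Thus $\rho_k\ge1-\sqrt q$ and $\rho_k\to1-\sqrt q$, which proves the claims on
$\Gamma_k^{-1}=\prod_{j<k}\rho_j^2$. Next, $\omega_k=qA_{k+1}/\Gamma_{k+1}$, so
both sides of \eqref{eq:weights} equal $qA_{k+1}/\Gamma_{k+2}$.

For \eqref{eq:coef2}, put $\tau=\sqrt{\theta_{k+1}}\le1$. Then
\[
  \alpha_{k+1}-q=\alpha_{k+1}\rho_{k+1}=\sqrt{\Gamma_{k+1}/A_{k+2}}=\alpha_k\tau .
\]
Inserting \eqref{eq:theta} into the definitions of $\bar c_k$ and $c_{k+1}$, we
find
\[
  L\bar c_k=1+\frac{1-q}{2\alpha_k}=\frac{2-\theta_k}{2\alpha_k},\qquad
  Lc_{k+1}=\frac{\theta_{k+1}}{2(\alpha_{k+1}-q)}=\frac\tau{2\alpha_k}.
\]
The bound on $s_k$ follows. By \eqref{eq:theta} at index $k+1$, we have
$\tau^2=1-q-2\alpha_k\tau$. Therefore
\[
  \tau=\sqrt{1+\alpha_k^2-q}-\alpha_k\le1+\frac{\alpha_k^2-q}2-\alpha_k,
\]
and, since $q<\alpha_k^2$,
\[
  2L(\bar c_k-c_{k+1})=2+\frac{1-q-\tau}{\alpha_k}
  \ge3-\frac{\alpha_k^2+q}{2\alpha_k}\ge3-\alpha_k .\qedhere
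\]
\end{proof}

\begin{lemma}\label{lem:tmmcoef}
For \PDT, we have $\rho_k=\rho_\star$ and $e_k=0$ for all $k$. If
\eqref{eq:mild} holds, then so does \eqref{eq:weights}.
\end{lemma}

\begin{proof}
The coefficients do not depend on $k$, so we omit the index. The map
$t\mapsto(1-t)/(1+t)$ is decreasing and sends the two entries of the minimum in
\eqref{eq:tk} to $1-\sqrt q$ and $\rd$. Hence $\rho=\rho_\star$. By
\eqref{eq:cc} and $t^2\le1/\kd$,
\[
  \frac{\bar c-c}2=\frac1L-\frac{t^2d}{1-t^2}\ge\frac1L-\frac d{\kd-1}=\nu,
\]
so $e=0$. Condition \eqref{eq:weights} reads $\theta\le\rho^2$, that is,
\[
  \min\Bigl\{\frac qt,\frac tq\Bigr\}\ge\frac{4t}{(1+t)^2}.
\]
For the entry $q/t$, this is equivalent to $t\le1/(2\sqrt\kappa-1)$, which holds
by definition. For the entry $t/q$, it is equivalent to $t\ge2\sqrt q-1$. The
value $1/\sqrt{\kd}$ satisfies this by \eqref{eq:mild}. The other value does so
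too, since
\[
  \frac1{2\sqrt\kappa-1}-(2\sqrt q-1)=\frac{2(1-\sqrt q)^2}{2-\sqrt q}\ge0 .
  \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:item}}\label{sec:p1}

The inequality $\eta>0$ is equivalent to
\[
  \kd<1+\frac{4(\kappa-1)}{1+\sqrt q}=(2\sqrt\kappa-1)^2,
\]
which is \eqref{eq:threshold}. The bound \eqref{eq:main} is trivial for $k=0$,
so let $k\ge1$.

By Lemma~\ref{lem:itemcoef}, we have $c_0=\theta_0=0$ and $c_j\ge0$ for all $j$.
In particular,
\[
  \cV_0=\norm{x^0-\xs}^2+\norm{u^0-\us}^2_{U/L^2+V/\mu^2}.
\]
Multiply the two estimates of Lemma~\ref{lem:lyap} at index $j$ by
$\Gamma_{j+1}$, and use $\Gamma_{j+1}\rho_j^2=\Gamma_j$. Telescoping gives
\begin{equation}\label{eq:telescope}
  \Gamma_k\norm{x^k-\xs}^2\le\cV_0
  +\Bigl(\sum_{j=0}^{k-1}2p\,\Gamma_{j+1}s_je_j\Bigr)\norm{u^0-\us}^2 .
\end{equation}
It remains to bound the sum by $\varepsilon$.

By \eqref{eq:UV}, we have $L\nu=1-(\kappa-1)/(\kd-1)$. If $\kd\le2\kappa-1$,
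then $L\nu\le1/2\le(3-\alpha_j)/4$. By \eqref{eq:coef2}, every $e_j$ vanishes in
this case.

In general, $4L\nu=3-\sqrt q-\eta$, and \eqref{eq:coef2} gives
\[
  e_j\le\frac{\max\{0,\ \alpha_j-\sqrt q-\eta\}}{4L}.
\]
By \eqref{eq:coef1}, we have $e_j=0$ unless $j+1<1/\eta$. So the sum has fewer
than $1/\eta$ nonzero terms. Since $\Gamma_{j+1}=\alpha_j^2/(\alpha_j^2-q)$,
each term satisfies
\[
  2p\,\Gamma_{j+1}s_je_j
  \le2p\cdot\frac{\alpha_j^2}{\alpha_j^2-q}\cdot\frac3{2L\alpha_j}\cdot
     \frac{\alpha_j-\sqrt q}{4L}
  =\frac{3p}{4L^2}\cdot\frac{\alpha_j}{\alpha_j+\sqrt q}\le\frac{3p}{4L^2}.
\]
The sum is therefore at most $3p/(4\eta L^2)$, and \eqref{eq:telescope} implies
\eqref{eq:main}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:p2}

We first record a resisting-oracle argument for the four oracles.

\begin{lemma}\label{lem:resist}
Let $(f,g,K)$ be an instance on separable spaces $\cH_0,\cG_0$, with solution
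$(\xs,\us)$ and $\xs\ne0$. Suppose that $(\cX_j)_{j\in\Nz}$ and
$(\cU_j)_{j\in\Nz}$ are nondecreasing sequences of subspaces of $\cH_0$ and
$\cG_0$ such that, for all $j$ and all $\gamma>0$,
\[
  \nabla f(\cX_j)\subseteq\cX_j,\qquad \Prox_g^\gamma(\cU_j)\subseteq\cU_j,\qquad
  K^*\cU_j\subseteq\cX_j,\qquad K\cX_j\subseteq\cU_{j+1}.
\]
Then
\[
  \cR_k(\xi)\ge
  \frac{\operatorname{dist}(\xs,\cX_k)^2}{\norm{\xs}^2+\xi\norm{\us}^2},
\]
and this remains true if only the calls to $K$ are limited to $k$.
\end{lemma}

\begin{proof}
On $\cH=\cH_0\oplus\ell^2$ and $\cG=\cG_0\oplus\ell^2$, define
\[
  \hat f(x,x')=f(x)+\tfrac\mu2\norm{x'}^2,\qquad \hat g(v,v')=g(v),\qquad
  \hat K=K\oplus\sqrt{\lmax}\,I .
\]
For unitary operators $P$ on $\cH$ and $R$ on $\cG$, the triple
$(\hat f\circ P,\hat g\circ R,R^*\hat KP)$ is an instance with the same
constants. Its solution is $(P^*(\xs,0),R^*(\us,0))$.

Fix a method and start it at $(x^0,u^0)=(0,0)$. While it runs, we build $P$ and
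$R$ as linear isometries on finite-dimensional domains, beginning with the
domains $\{0\}$. We maintain that, after $j$ calls to $K$, their ranges lie in
$\cX_j\oplus\ell^2$ and $\cU_j\oplus\ell^2$. A query is answered in three steps.
\begin{enumerate}[nosep]
\item If the query lies outside the domain of the relevant isometry, normalize
  its component orthogonal to that domain. Map this unit vector to a unit
  vector of $\{0\}\oplus\ell^2$ orthogonal to the current range.
\item Apply the oracle of $(\hat f,\hat g,\hat K)$ to the image of the query. By
  hypothesis, the resulting vector lies in $\cX_j\oplus\ell^2$ or
  $\cU_j\oplus\ell^2$, where $j$ counts the calls to $K$ up to and including the
  present query.
\item If this vector lies outside the range of the relevant isometry, normalize
  its component orthogonal to that range. As a preimage, assign to it a unit
  vector orthogonal to the current domain. Return the preimage of the resulting
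  vector, together with the function value if $f$ was called.
\end{enumerate}
These steps preserve the stated property of the ranges. When the method stops,
apply step (i) to its output $\hat x$, and extend $P$ and $R$ to unitary
operators. Every answer given is the correct one for the resulting instance.
Finally, $P\hat x\in\cX_k\oplus\ell^2$, so
$\norm{\hat x-P^*(\xs,0)}\ge\operatorname{dist}(\xs,\cX_k)$.
\end{proof}

\paragraph{Part (i).}
Take $g=0$, $K=\sqrt{\lmax}\,I$, and $u^0=0$. Then $\us=0$, and only the oracle
of $f$ carries information. Proposition~\ref{prop:dt} gives
$\cR_k(\xi)\ge(1+qA_k)^{-1}$.

For the second bound, let $\cG_0$ be the space of square-summable sequences
$u=(u_i)_{i\ge1}$, with the convention $u_0=0$. Let $\cH_0$ be the space of
square-summable sequences of pairs $x=((x_i',x_i''))_{i\ge0}$. Define $K$ through
its adjoint, and define $f$, by
\[
  (K^*u)_i=\Bigl(\tfrac12\sqrt{\lmax}\,(u_i-u_{i+1}),\
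                 \tfrac12\sqrt{\lmin}\,(u_i+u_{i+1})\Bigr),\qquad
  f(x)=\sum_{i\ge0}\frac{\mu(x_i')^2+L(x_i'')^2}2 .
\]
Since $\sum_{i\ge0}\bigl((u_i-u_{i+1})^2+(u_i+u_{i+1})^2\bigr)=4\norm u^2$, we
have $\lmin I\preceq KK^*\preceq\lmax I$. Put $b=-\frac{M-m}4(1,0,0,\dots)$. Let
$g=\frac1{2\delta}\norm{\cdot-b}^2$ if $\delta>0$, and let $g$ be the indicator
of $\{b\}$ if $\delta=0$. In both cases $\psi=\inner b\cdot$.

Let $H$ be the Hessian of $f$, and set $\Sigma=\delta I+KH^{-1}K^*$. Conditions
\eqref{eq:kkt} become $\xs=-H^{-1}K^*\us$ and $\Sigma\us=-b$. By
\eqref{eq:basic},
\[
  (\Sigma u)_i=\frac{M+m}2\,u_i-\frac{M-m}4\,(u_{i-1}+u_{i+1})\qquad(i\ge1).
\]
Because $\rd+\rd^{-1}=2(M+m)/(M-m)$, the solution is $\us_i=\rd^{\,i}$ for
$i\ge1$. Consequently,
\[
  (\xs)_i'=-\frac{\sqrt{\lmax}\,(1-\rd)}{2\mu}\,\rd^{\,i}\qquad(i\ge1).
\]
Let $\cX_j$ and $\cU_j$ consist of the sequences that vanish at all indices
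$i>j+1$. The hypotheses of Lemma~\ref{lem:resist} hold. Indeed, $H$ is diagonal,
$\Prox_g^\gamma(v)$ is a linear combination of $v$ and $b\in\cU_0$, the pair
$(K^*u)_i$ involves only $u_i$ and $u_{i+1}$, and $(Kx)_i$ involves only the
pairs with indices $i-1$ and $i$. Since
$\operatorname{dist}(\xs,\cX_k)\ge|(\xs)'_{k+2}|$, we obtain
$\cR_k(\xi)\ge C_\xi\rd^{2k}$ with
\[
  C_\xi=\frac{\lmax\,(1-\rd)^2\rd^4}
             {4\mu^2\bigl(\norm{\xs}^2+\xi\norm{\us}^2\bigr)}>0 .
\]

\paragraph{Part (ii).}
By Remark~\ref{rem:item}(ii), $k$ iterations of \PDI{} form a method in
$\mathcal A_k$. Under \eqref{eq:threshold}, Theorem~\ref{thm:item} and
\eqref{eq:xi0} bound its worst-case ratio by $(1+qA_k)^{-1}$ whenever
$\xi\ge\xi_0$. Part (i) gives the reverse inequality.

If $\sqrt{\kd}>2\sqrt\kappa-1$, then $\rd>1-\sqrt q=\lim_k\Gamma_k^{-1/(2k)}$ by
Lemma~\ref{lem:itemcoef}. Hence
$\Gamma_k\cR_k(\xi)\ge C_\xi\Gamma_k\rd^{2k}\to\infty$.

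\paragraph{Part (iii).}
Returning $x^0$ shows that $\cR_k(0)\le1$. For the converse, note that
$\lmin>0$ because $m>0$. Hence
$\beta_\pm=\frac12(\sqrt{\lmax}\pm\sqrt{\lmin})$ satisfy $\beta_+>\beta_->0$.
For $N>k$, let $\cH_0=\R^{N+1}$ have coordinates $0,\dots,N$, and let
$\cG_0=\R^N$ have coordinates $1,\dots,N$. Let $g$ be the indicator of $\{0\}$,
and set
\[
  (Kx)_i=\beta_+x_{i-1}-\beta_-x_i,\qquad
  f(x)=\tfrac\mu2\norm{x-(1,0,\dots,0)}^2 .
\]
The triangle inequality gives
$(\beta_+-\beta_-)\norm u\le\norm{K^*u}\le(\beta_++\beta_-)\norm u$, so
\eqref{eq:basic} holds. The solution $\xs$ is the projection of $(1,0,\dots,0)$
onto $\ker K$. It is a nonzero multiple of $((\beta_+/\beta_-)^i)_{i=0}^N$.
Lemma~\ref{lem:resist} applies to the subspaces of vectors that vanish at all
indices $i>j$, and it gives
\[
  \cR_k(0)\ge
  \frac{\sum_{i=k+1}^N(\beta_+/\beta_-)^{2i}}{\sum_{i=0}^N(\beta_+/\beta_-)^{2i}}.
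\]
The right-hand side tends to $1$ as $N\to\infty$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:tmm}}\label{sec:p3}

\paragraph{Part (i).}
We omit the index of the constant coefficients. Lemmas~\ref{lem:tmmcoef}
and~\ref{lem:lyap} give $\cV_k\le\rho_\star^{2k}\cV_0$. By
Lemma~\ref{lem:primal},
\[
  \norm{\bar Z^{k+1}}_\diamond^2\le\rho_\star^{2(k+1)}\cV_0 .
\]
Since $e=0$, inequality \eqref{eq:mono} and the Cauchy--Schwarz inequality give
$\norm{S^{k+1}}_\diamond\le\norm{\bar Z^{k+1}}_\diamond/(\bar c-\nu)$. With
\eqref{eq:S} and \eqref{eq:output}, it follows that
\[
  \norm{u^{k+1}-\us}\le\frac{\norm{\bar Z^{k+1}}_\diamond}{\sqrt p\,(\bar c-\nu)},
  \qquad
  \norm{x^{k+1}-\xs}\le\Bigl(1+\frac{\bar c}{\bar c-\nu}\Bigr)
  \norm{\bar Z^{k+1}}_\diamond .
\]
Finally, we have $U,V\preceq pI$ and
\[
  \norm{z^0-z_\star^0}\le(1+|c|L)\norm{x^0-\xs},\qquad
  \Phi(x^0)\le\tfrac\kappa2\norm{x^0-\xs}^2 .
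\]
So $\cV_0\le C'(\norm{x^0-\xs}^2+\norm{u^0-\us}^2)$, where $C'$ depends only on
$\mu,L,m,M$. Combining these estimates proves the claim for $k\ge1$, and taking
$C\ge1$ covers $k=0$.

\paragraph{Part (ii).}
Theorem~\ref{thm:lower}(i) and Lemma~\ref{lem:itemcoef} give
$\cR_k(\xi)\ge\min\{1,C_\xi\}\rho_\star^{2k}$. Under \eqref{eq:mild}, part (i)
and Remark~\ref{rem:item}(ii) give
$\cR_k(\xi)\le C\max\{1,1/\xi\}\rho_\star^{2k}$.

Now suppose that $\lmin=0$ and that \eqref{eq:mild} fails. Put $t=1/\sqrt{\kd}$
and $L'=4\mu/(1+t)^2$, so that $L'>L$. Every instance is also an instance with
$L'$ in place of $L$. The constants $m=\delta$ and $M$ do not change, and
\eqref{eq:mild} now holds with equality. By part (i), \PDT{} tuned to $L'$ has
the rate
\[
  \max\Bigl\{\frac{1-t}2,\ \frac{1-t}{1+t}\Bigr\}=\rd\le\rho_\star,
\]
which gives the upper bound in this case as well.\hfill$\square$

\section{Conclusion}\label{sec:conclusion}

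The exact factor $(1+qA_k)^{-1}$ of Prox-ITEM carries over from $f+g$ to
$f+g\circ K$, with one call to each oracle per iteration, as long as
$\sqrt{\kd}<2\sqrt\kappa-1$. Beyond this threshold, no deterministic method
attains it. For $\kappa\ge4$, the minimax linear rate on both sides of the
threshold is the slower of the triple momentum rate of $f$ and the Chebyshev
rate of the dual problem.

Three questions are not settled here. First, at and beyond the threshold, we
determine $\cR_k(\xi)$ only up to a factor independent of $k$, and below it we
do not find the smallest admissible weight $\xi$. Second, the minimax rate is
left open when $\lmin>0$ and \eqref{eq:mild} fails, which can happen only for
$\kappa<4$. Third, the lower bound $\rd$ concerns the class \eqref{eq:basic}.
For the three-operator problem of Remark~\ref{rem:three}, optimality is
established only in the range given there, where it follows from
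Proposition~\ref{prop:dt}.

\end{document}
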